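# Nonparametric estimation of the derivatives of the stationary density for Itô processes with rough volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the derivative $f^{(j)}$, $j\ge1$, of the stationary density of a β-mixing Itô process observed at times $0,\Delta,\dots,n\Delta=T$. The process need not be Markov. Its volatility is an unknown random process with Hölder exponent $H\in[0,1/2)$ in time. When $f^{(j)}$ has Besov regularity α, we prove that the minimax squared $L^2$ risk is, uniformly in $\Delta\le 1$, of order
$$n^{-2\alpha/(2\alpha+2j+1)}+T^{-2\alpha/(2\alpha+2j-\min(4H,1))}.$$
The fast rate known for diffusions therefore holds over this class if and only if $H\ge1/4$. If the volatility is only bounded above and below, half of the gain remains. For $\alpha+j>3/2$, we construct an estimator which adapts to both α and $H$. It loses a logarithmic factor only when $H\le 1/4$ and Δ is small, and we show that this loss cannot be avoided.

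**Key words:** derivatives of the stationary density, Itô processes, rough volatility, mixing processes, minimax rates, adaptive estimation

**AMS Classification:** 62G05, 62G20, 60G10

## 1 Introduction

Let $(X_t)$ be a stationary process with density $f$, observed $n$ times with sampling interval Δ, and let $T=n\Delta$. We study the estimation of $f^{(j)}\in\mathscr B^\alpha_{2,\infty}$ when
$$dX_t=b_t\,dt+\sigma_t\,dW_t \tag{1.1}$$
for unknown adapted processes $b$ and σ. All rates refer to the squared risk.

For $f$ itself, continuous observation allows the rate $1/T$ under a condition on the joint densities due to Castellana and Leadbetter [5]. Comte and Merlevède [6] treat sampled processes under conditions of that type. For scalar diffusions, Butucea and Neumann [4] give exact asymptotics when Δ is fixed. Amorino and Gloter [2] prove that the pointwise minimax rate is $T^{-1}+n^{-2\alpha/(2\alpha+1)}$ when $\Delta\to0$.

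For the derivatives, Schmisser [16] obtains two rates. Her first estimator applies to general β-mixing processes and converges at rate $T^{-2\alpha/(2\alpha+2j+1)}$. Her second estimator, for $j=1$, applies to a diffusion with known diffusion coefficient and converges at rate $T^{-2\alpha/(2\alpha+1)}+\Delta$. Thus one derivative is obtained for free. For continuously observed diffusions, this gain appears in van Zanten [19] and is shown to be optimal by Dalalyan and Kutoyants [7].

What produces the gain: the knowledge of σ, the Markov property, or only the Brownian term in (1.1)? To our knowledge, the minimax rate for $f^{(j)}$ has not been studied in the model (1.1), which lies between the two settings of [16]. The proofs for diffusions rely on transition densities or on the formula for $f$ in terms of the coefficients, and neither is available here.

We show that neither the knowledge of σ nor the Markov property is needed, but that the Brownian term is not enough. If the volatility is $H$-Hölder in time, the number of derivatives gained is exactly
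$$\min\left(1,\tfrac12+2H\right).$$
The threshold $1/4$ has a simple explanation. The process moves by $1/D$ in time $D^{-2}$, during which the volatility can change by $D^{-2H}$. The process lingers where its volatility is low, so the sample can carry a spurious oscillation of frequency $D$ and squared norm $D^{-4H}$. The ordinary fluctuations of Brownian local time have squared norm $D^{-1}$ around that frequency. Exponents below $1/4$ are those reported for financial volatility by Gatheral *et al.* [10].

Our upper bounds develop the idea of freezing the volatility, used for densities by Fournier and Printems [8] and Romito [15]. Related arguments are used by Altmeyer [1] for Riemann sums of occupation functionals and by Friesen [9] for occupation measures of Volterra processes. Here we need the exact exponent for the *sampled* process at every frequency, including frequencies above $\Delta^{-1/2}$. The case $H=0$ requires a different argument, in the spirit of Krylov's estimates [11].

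We also determine the cost of adaptation. There is none in the two settings of [16], but a logarithm appears when $H\le1/4$. Such a loss is familiar in pointwise estimation (Lepski [12], Brown and Low [3]). It is unusual for the $L^2$ risk, although Tsybakov [17] finds a loss in severely ill-posed problems.

Section 2 gives the estimators and their risk bounds, and Section 3 the lower bounds. Examples are discussed in Section 4. Section 5 contains the proofs.

## 2 Estimation of the successive derivatives for an Itô process

### 2.1 Model and assumptions

Time runs over $\mathbb R$. In (1.1), $W$ is a Brownian motion for a filtration $(\mathscr F_t)$, $X$ is continuous and adapted, and $b,\sigma$ are progressively measurable. We set $a_t=\sigma_t^2$. Throughout, $0<\Delta\le1$ and $T\ge1$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|_{L^p}$ for that of $L^p(\mathbb R)$.

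**Assumption M1.** *The process $X$ is strictly stationary with density $f$, and its β-mixing coefficient satisfies $\beta_X(t)\le\beta_0e^{-\theta t}$ with $\theta>0$.*

**Assumption M2($H$).** *If $0<H<1/2$, then for all $p\ge1$ and $s<t$,*
$$\|b_t\|_p+\|a_t\|_p+\|1/a_t\|_p\le K_p,\qquad \|a_t-\mathbb E(a_t|\mathscr F_s)\|_p\le K_p(t-s)^H. \tag{2.1}$$
*If $H=0$, then $1/K_2\le a_t\le K_2$ and $\|b_t\|_2\le K_2$ for all $t$.*

*Remark 2.1.* Since $\|a_t-\mathbb E(a_t|\mathscr F_s)\|_p\le2\|a_t-a_s\|_p$, the second condition in (2.1) is weaker than Hölder continuity in $L^p$. Our lower bounds only use Hölder volatilities, so the minimax rate is the same under either condition. The drift needs no regularity.

Let $S_m$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transform vanishes outside $[-2^m,2^m]$, and let $\Pi_{\le m}$ be the orthogonal projection onto $S_m$. We set $\Pi_0=\Pi_{\le0}$ and $\Pi_m=\Pi_{\le m}-\Pi_{\le m-1}$. These Fourier multipliers also map finite measures into $L^2$. For $u\in S_m$,
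$$\|u\|_{L^\infty}\le2^{m/2}\|u\|_{L^2},\qquad \|u^{(j)}\|_{L^2}\le2^{jm}\|u\|_{L^2}. \tag{2.2}$$

**Assumption M3(α).** *With $\alpha>0$ and $r:=\alpha+j$, we have $\|\Pi_mf\|_{L^2}\le L2^{-mr}$ for all $m\ge0$.*

Thus $f$ lies in a ball of $\mathscr B^{r}_{2,\infty}$, and $g_j:=f^{(j)}$ in a ball of $\mathscr B^\alpha_{2,\infty}$. Let $\mathscr P(\alpha,H)$ be the class of processes satisfying **M1–M3** with given constants, and set
$$\mathscr R(\hat g,\alpha,H)=\sup_{\mathscr P(\alpha,H)}\mathbb E\|\hat g-g_j\|_{L^2}^2 .$$
The positive constants $c,C,T_0$ may depend on $j$ and on the parameters of the assumptions. They never depend on $n$, Δ or $m$.

### 2.2 Risk of the estimator for fixed $m$

Let $\hat\mu_n=n^{-1}\sum_{k=1}^n\delta_{X_{k\Delta}}$. The first contrast of [16] is
$$\gamma_{j,n}(u)=\|u\|_{L^2}^2-2(-1)^j\int u^{(j)}d\hat\mu_n .$$
Its minimiser over $S_m$ is $\hat g_{j,m}=(\Pi_{\le m}\hat\mu_n)^{(j)}$, whose mean is $g_{j,m}=\Pi_{\le m}g_j$. The main estimate of the paper is the following.

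**Proposition 2.1 : Variance at a given frequency.** *Assume **M1** and **M2**($H$). Let $D=2^m$ and $v_D=D^{-1}+D\Delta$. Then*
$$\mathbb E\|\Pi_m(\hat\mu_n-f)\|_{L^2}^2\le \frac CT\left(v_D+D^{-4H}\right). \tag{2.3}$$
*If $H=0$, this also holds with $\Pi_{\le m}$ in place of $\Pi_m$.*

*If $f$ is bounded, there is $\kappa=\kappa(H)\in(0,1/2]$ such that, whenever $u=\Pi_mu$ and $\|u\|_{L^2}\le1$,*
$$\operatorname{Var}\left(\int u\,d\hat\mu_n\right)\le\frac CT\left(D^{-\kappa}v_D+D^{-4H}\right), \tag{2.4}$$
*where $C$ also depends on $\|f\|_{L^\infty}$.*

**Theorem 2.1 : Risk for fixed $m$.** *Assume **M1**, **M2**($H$) and $g_j\in L^2$. For $j\ge1$ and $D=2^m$,*
$$\mathbb E\|\hat g_{j,m}-g_j\|_{L^2}^2\le\|g_{j,m}-g_j\|_{L^2}^2+C\left(\frac{D^{2j+1}}n+\frac{D^{2j-1}}T+\frac{D^{2j-4H}}T\right).$$
*For $j=0$, the same bound holds with variance term $C(D/n+1/T)$.*

Under mixing alone, the variance bound of [16] is $D^{2j+1}/T$. For $j=0$, Theorem 2.1 gives the rate $T^{-1}+n^{-2\alpha/(2\alpha+1)}$ for every $H$, with no assumption on joint densities. The roughness of the volatility thus matters only for derivatives. From now on, $j\ge1$.

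### 2.3 Optimisation of the choice of $m$

Under **M3**, the squared bias is at most $CD^{-2\alpha}$. Take $D$ of order $\min(n^{1/(2r+1)},T^{1/(2r-1)},T^{1/(2r-4H)})$. Then $\mathscr R(\hat g_{j,m},\alpha,H)\le C\varepsilon(\alpha,H)$, where
$$\varepsilon(\alpha,H)=n^{-\frac{2\alpha}{2\alpha+2j+1}}+T^{-\frac{2\alpha}{2\alpha+2j-1}}+T^{-\frac{2\alpha}{2\alpha+2j-4H}}. \tag{2.5}$$
Set $\gamma=\min(4H,1)$ and $\Delta^*=T^{-(1+\gamma)/(2r-\gamma)}$. There are three regimes.

| sampling interval | volatility | rate |
|---|---|---|
| $\Delta\ge\Delta^*$ | any $H$ | $n^{-2\alpha/(2\alpha+2j+1)}$ |
| $\Delta\le\Delta^*$ | $H\ge1/4$ | $T^{-2\alpha/(2\alpha+2j-1)}$ |
| $\Delta\le\Delta^*$ | $H<1/4$ | $T^{-2\alpha/(2\alpha+2j-4H)}$ |

### 2.4 Risk of the adaptive estimator

The order of the variance depends on the unknown $H$, so we do not use a deterministic penalty. At each frequency, the first half of the sample selects a direction. The second half gives a lower confidence bound for the coefficient of $f$ in that direction.

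Let $\ell=\lceil\ln^2(T)/\Delta\rceil$ and $B=\lfloor n/(4\ell)\rfloor$. For $1\le i\le2B$, let $\hat\mu^{(i)}$ be the empirical measure of the $X_{k\Delta}$ with $2(i-1)\ell<k\le(2i-1)\ell$. Set
$$\hat d_m=\frac1B\sum_{i=1}^B\Pi_m\hat\mu^{(i)},\qquad u_m=\frac{\hat d_m}{\|\hat d_m\|_{L^2}},$$
with $u_m=0$ if $\hat d_m=0$. Let $\bar Y_m$ and $V_m$ be the sample mean and the unbiased sample variance of the numbers $\int u_m\,d\hat\mu^{(i)}$, $B<i\le2B$. With $x_T=(j+3)\ln T$, define
$$s_m=\sqrt{\frac{2x_TV_m}B}+\frac{5x_T2^{m/2}}{B-1},\qquad \tilde g_j=\sum_{m:\,2^m\le\sqrt T}(\bar Y_m-s_m)_+\,u_m^{(j)} .$$
This estimator uses neither α, nor $H$, nor any constant of **M1–M3**.

**Theorem 2.2 : Adaptive estimation.** *Let $0\le H<1/2$ and $\alpha+j>3/2$. For $T\ge T_0$, we have $\mathscr R(\tilde g_j,\alpha,H)\le C\tilde\varepsilon(\alpha,H)$, where*
$$\tilde\varepsilon(\alpha,H)=n^{-\frac{2\alpha}{2\alpha+2j+1}}+T^{-\frac{2\alpha}{2\alpha+2j-1}}+\left(\frac{\ln T}T\right)^{\frac{2\alpha}{2\alpha+2j-4H}} .$$

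*Remark 2.2.* The rates $\tilde\varepsilon$ and ε have the same order if $H>1/4$, or if the first term of $\tilde\varepsilon$ dominates. The condition $\alpha+j>3/2$ only excludes $j=1$, $\alpha\le1/2$. We do not prove an adaptive upper bound in that case.

## 3 Lower bounds

In this section, $\beta_0$, $1/\theta$, $L$ and the $K_p$ are assumed large enough. The required sizes depend only on $j$, $H$, $p$ and the regularities considered.

**Theorem 3.1 : Minimax rate.** *Let $\alpha>0$ and $0\le H<1/2$. Every estimator $\hat g$ based on $X_0,X_\Delta,\dots,X_{n\Delta}$ satisfies*
$$\mathscr R(\hat g,\alpha,H)\ge c\,\varepsilon(\alpha,H).$$

**Theorem 3.2 : Cost of adaptation.** *Let $\alpha'>\alpha>0$, $0\le H<1/2$ and $C'>0$. There exist $c$ and $T_0$ such that, for $T\ge T_0$ and every estimator $\hat g$,*
$$\mathscr R(\hat g,\alpha',H)\le(\ln T)^{C'}\varepsilon(\alpha',H)\quad\Longrightarrow\quad\mathscr R(\hat g,\alpha,H)\ge c\,\tilde\varepsilon(\alpha,H).$$

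The logarithm in Theorem 2.2 is therefore necessary, with the same power, even if $H$ is known.

*Remark 3.1.* The terms involving $H$ come from a reversible elliptic diffusion $(X,Y)$ in the plane. They persist if both coordinates are observed continuously and the diffusion coefficient is known. These are worst-case statements, and a particular rough volatility model may allow a faster rate.

## 4 Examples

**Scalar diffusions.** The diffusions of [16, Section 3] satisfy **M1** and **M2**($H$) for every $H<1/2$. By Theorem 2.1, the *first* contrast of [16] estimates $f'$ at rate
$$T^{-2\alpha/(2\alpha+1)}+n^{-2\alpha/(2\alpha+3)}\le 2T^{-2\alpha/(2\alpha+1)}+\Delta^\alpha .$$
The inequality holds because $n^{-2\alpha/(2\alpha+3)}$ is a weighted geometric mean of $T^{-2\alpha/(2\alpha+1)}$ and $\Delta^\alpha$. For $\alpha\ge1$, this rate is at least as good as the bound for the second estimator, and σ need not be known. This agrees with the simulations of [16], where the two estimators perform alike for small Δ.

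**One coordinate of a diffusion.** Consider a stationary, exponentially β-mixing diffusion in $\mathbb R^d$ with moments of all orders. Suppose that its coefficients are Lipschitz and its diffusion matrix is bounded and uniformly elliptic. Each coordinate satisfies **M2**($H$) for all $H<1/2$. It gains a full derivative, although it is not Markov in general.

**Exogenous volatility.** Suppose that $W$ remains a Brownian motion when the whole path of $a$ is added to each $\mathscr F_t$. The second condition in (2.1) is then void. Under **M1** and the moment conditions, a full derivative is gained however rough $a$ is. The slower rates therefore require feedback from the noise to the volatility.

**Log-normal rough volatility.** Let $\ln a_t$ be a stationary Gaussian process whose increments have variance $O(|t-s|^{2H})$, with any correlation with $W$. If $b$ has bounded moments, **M2**($H$) holds. The mixing of $X$ must be checked separately.

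## 5 Proofs

For a random function $F$, let $\|F\|_{p,p'}=\big\|\,\|F\|_{L^{p'}}\big\|_p$. For a kernel ψ, let $\psi^*$ be its Fourier transform and $\psi_D(x)=D\psi(Dx)$. We denote by φ the standard Gaussian density and set $Q(x)=(1+x^2)^{-1}$. Conditional expectations depending on a parameter are taken jointly measurable.

Let $q=\lceil1/\Delta\rceil$, so that $1\le q\Delta\le2$. For $1\le q'\le q$, we consider
$$\mu^\tau=\Delta\sum_{k=1}^{q'}\delta_{X_{k\Delta+\tau}},\qquad\mu=\mu^0 .$$

### 5.1 Important lemmas

We use Berbee's lemma (see Viennet [20]): if the β-mixing coefficient between $Z$ and $Z'$ is β, then $Z'$ has a copy which is independent of $Z$ and differs from $Z'$ with probability β.

**Lemma 5.1 : Reduction to one unit of time.** *Assume **M1**. Let Θ be a bounded continuous function from $\mathbb R$ to a separable Hilbert space. If, for every $q'\le q$,*
$$\left\|\frac1\Delta\int_0^\Delta\Big\|\int\Theta\,d\mu^\tau\Big\|^2d\tau\right\|_2\le V, \tag{5.1}$$
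*then $\mathbb E\|\int\Theta\,d\hat\mu_n-\mathbb E\Theta(X_0)\|^2\le CV/T$. Condition (5.1) holds in particular if $\|\int\Theta\,d\mu\|_4^2\le V$.*

*Proof.* Cut $\{1,\dots,n\}$ into at most $2T$ consecutive blocks of length $q$, the last possibly shorter. Let $Z_i$ be the centred version of the map $\tau\mapsto\Delta\sum\Theta(X_{k\Delta+\tau})$, where the sum is over block $i$. We view $Z_i$ as an element of the Hilbert space $L^2([0,\Delta],d\tau/\Delta)$. Then $\|Z_i\|_4^2\le4V$.

By stationarity, the quantity to be bounded equals $T^{-2}\mathbb E\|\sum_iZ_i\|^2$. The variables $Z_i$ and $Z_{i+l}$ are separated by a time at least $l-1$. Berbee's lemma and Hölder's inequality give
$$|\mathbb E\langle Z_i,Z_{i+l}\rangle|\le8V\beta_X(l-1)^{1/2},$$
which is summable in $l$. The last assertion follows from Minkowski's inequality and stationarity. □

**Lemma 5.2 : Empirical Bernstein inequality.** *Let $Y_1,\dots,Y_B$ be i.i.d., with $B\ge2$ and $|Y_i|\le y$. Let $\bar Y$ and $V$ be their sample mean and unbiased sample variance. For $x>0$,*
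$$\mathbb P\left(|\bar Y-\mathbb EY_1|>\sqrt{2xV/B}+5xy/(B-1)\right)\le4e^{-x}.$$

This is Theorem 4 of Maurer and Pontil [13], rescaled and applied to both tails.

**Lemma 5.3 : Mixing of perturbed Ornstein–Uhlenbeck processes.** *Let $g$ be a Gaussian density with identity covariance on $\mathbb R^d$, $d\le2$, and let $\rho_1,\rho_2$ be smooth with values in $[1/2,3/2]$. The stationary reversible diffusion $Z$ with invariant density $\rho_1g$ and Dirichlet form $\int|\nabla u|^2\rho_2g$ satisfies $\beta_Z(t)\le Ce^{-t/3}$, with $C$ universal.*

*Proof.* By the min–max principle, the generator has discrete spectrum, and its eigenvalues $-\lambda_i$ are such that $\lambda_i$ is at least one third of its value for $\rho_1=\rho_2=1$. The $\chi^2$ divergence between the law of $(Z_0,Z_t)$ and the product of its marginals is therefore
$$\sum_{i\ge1}e^{-2\lambda_it}\le(1-e^{-2t/3})^{-d}-1 .$$
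For a Markov process, $\beta_Z(t)$ is the total variation distance between these two laws. It is bounded by 1 and by the square root of the divergence. □

### 5.2 Proof of Proposition 2.1 for $H>0$

For $m=0$, Lemma 5.1 applies with $V=C$. For $m\ge1$ we need two lemmas.

**Lemma 5.4 : Martingale decomposition.** *Let ψ be real, with $\psi^*$ smooth and compactly supported in $\mathbb R\setminus\{0\}$. For $D\ge1$, we can write $\psi_D*\mu=M+R$ with $M(x)=\int\Phi_s(x)\,dW_s$, where*
$$|R|\le D^{-2H}\Lambda,\qquad\int\Phi_s^2\,ds\le v_D\Lambda,\qquad\int\langle u,\Phi_s\rangle^2ds\le\frac{v_D}D\langle u^2,\Lambda\rangle \tag{5.2}$$
*for all $u\in L^2$. Here*
$$\Lambda(x)=\int_0^\infty\Delta\sum_{k=1}^qw_{k,\tau}\,Q_D(x-X_{k\Delta-\tau})\,\nu(d\tau),$$
*where ν is a deterministic probability measure, $w_{k,\tau}\ge0$, and $\|w_{k,\tau}\|_p\le C_p$ for all $p$.*

*Proof.* Let $P_v$ be convolution with $\mathscr N(0,v)$. On the support of $\psi^*$, the function $e^{-v\xi^2/2}$ and its derivatives in ξ decay exponentially in $v$. Fourier inversion and scaling give
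$$|(P_v\psi_D)^{(i)}|\le CD^i(1+D^2v)^{-4}Q_D,\qquad i=0,1,2. \tag{5.3}$$

*One observation.* Fix $t$ and set $t_l=t-lD^{-2}$ for $l\ge0$. For $t_l\le s\le t$, let
$$A^l_s=\int_s^t\mathbb E(a_u|\mathscr F_{t_l})\,du .$$
Jensen's inequality gives $\|(t-s)/A_s^l\|_p\le K_p$ for $s<t$. Hence
$$\|(1+D^2A^l_s)^{-4}\|_p\le C_p(1+D^2(t-s))^{-4}. \tag{5.4}$$
Set $F^l_s=P_{A^l_s}\psi_D$ and $G_l=F^l_{t_l}(x-X_{t_l})$. Then $G_0=\psi_D(x-X_t)$, and $G_l\to0$ in every $L^p(\Omega)$. Since $A^l$ is $\mathscr F_{t_l}$-measurable, Itô's formula on $[t_l,t_{l-1}]$ gives
$$\begin{aligned}G_{l-1}-G_l={}&\big(F^{l-1}_{t_{l-1}}-F^l_{t_{l-1}}\big)(x-X_{t_{l-1}})\\&+\int_{t_l}^{t_{l-1}}\Big[\tfrac12\big(a_s-\mathbb E(a_s|\mathscr F_{t_l})\big)(F_s^l)''-b_s(F^l_s)'\Big](x-X_s)\,ds\\&-\int_{t_l}^{t_{l-1}}\sigma_s(F^l_s)'(x-X_s)\,dW_s .\end{aligned}$$

Let $h(\tau)=D^2(1+D^2\tau)^{-2}\mathbb 1_{\tau\ge0}$, which is a probability density. Below, $U$ denotes nonnegative random variables which do not depend on $x$ and satisfy $\|U\|_p\le C_p$ for all $p$. By (2.1),
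$$\|A^{l-1}_{t_{l-1}}-A^l_{t_{l-1}}\|_p\le2K_p(lD^{-2})^{1+H}.$$
We use this bound, $\partial_vP_v=\frac12\partial_x^2P_v$, (2.1), (5.3), (5.4) and Hölder's inequality. In absolute value:

- the first term is at most $D^{-2H}l^{-2}\,U\,Q_D(x-X_{t_{l-1}})$;
- the $ds$ integrand is at most $D^{-2H}h(t-s)\,U\,Q_D(x-X_s)$, since $D\le D^{2-2H}$;
- the $dW_s$ integrand is at most $D^{-1}h(t-s)\,U_{t,s}\,Q_D(x-X_s)$.

*Summation.* We sum over $l\ge1$, then over $t=k\Delta$, $k\le q'$, with weight Δ. The first two terms define $R$ and the third defines $M$. The bound on $R$ follows, with ν proportional to $h(\tau)d\tau+\sum_{l\ge1}l^{-2}\delta_{(l-1)D^{-2}}$.

As $h$ decreases on $[0,\infty)$, we have $\Delta\sum_kh(k\Delta-s)\le1+\Delta D^2=Dv_D$. By the Cauchy–Schwarz inequality,
$$|\Phi_s(x)|\le Q_D(x-X_s)\Big(\frac{v_D}D\,\Delta\sum_kh(k\Delta-s)U_{k\Delta,s}^2\Big)^{1/2}.$$
The last two bounds in (5.2) follow from $Q_D^2\le DQ_D$ and $(Q_D*|u|)^2\le\pi\,Q_D*u^2$. We add the weights to obtain a single Λ. □

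The weights in Λ depend on the path, so we must show that the observations do not cluster. We do this by applying the decomposition to itself. For $D=2^m$ and $q'=q$, set $N_m=\|Q_D*\mu\|_{4,4}$, which is finite.

**Lemma 5.5 : Absence of clustering.** *For $D=2^m$,*
$$\|\Lambda\|_{4,1}\le C,\qquad\|\Lambda\|_{4,2}\le CN_m^{2/3},\qquad\|\Lambda\|_{4,4}\le CD^{H}N_m^{1-H}. \tag{5.5}$$
*Moreover, $N_m\le C(1+D\Delta)^{3/4}$.*

*Proof.* Let $\Lambda_{\tau,\rho}=\Delta\sum_{k\le q}w_{k,\tau}^\rho Q_D(\cdot-X_{k\Delta-\tau})$. By stationarity, $\|\Lambda_{\tau,0}\|_{4,4}=N_m$. By the triangle inequality, $\|\Lambda_{\tau,\rho}\|_{4,p}\le C_\rho D^{1-1/p}$, which gives the first bound in (5.5). Hölder's inequality gives, pointwise,
$$\Lambda_{\tau,1}\le\Lambda_{\tau,\rho}^{1/\rho}\,\Lambda_{\tau,0}^{1-1/\rho}.$$
Taking $\rho=3$ and then $\rho=1/H$, we get
$$\|\Lambda_{\tau,1}\|_{4,2}\le\|\Lambda_{\tau,3}\|_{4,1}^{1/3}N_m^{2/3},\qquad\|\Lambda_{\tau,1}\|_{4,4}\le\|\Lambda_{\tau,1/H}\|_{4,4}^{H}N_m^{1-H}.$$
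Integration against ν proves (5.5).

Let $\bar\mu_D$ be the histogram equal to $D\mu(I_i)$ on $I_i=[i/D,(i+1)/D)$. Then $\frac12\bar\mu_D\le Q_D*\mu\le CQ_D*\bar\mu_D$, so
$$\|Q_D*\mu\|_{L^4}^4\asymp\|\bar\mu_D\|^4_{L^4}=D^3\sum_i\mu(I_i)^4. \tag{5.6}$$
Choose χ such that $\chi^*$ is smooth, real, even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. The Fejér kernel $J(x)=(1-\cos x)/(\pi x^2)$ satisfies $J=J*\chi$ and $\bar\mu_D\le CJ_D*\mu$. By Young's inequality, $N_m\le C\|\chi_D*\mu\|_{4,4}$.

We have $\chi_{2^m}=\chi+\sum_{l=1}^m\psi_{2^l}$ with $\psi=\chi-\chi_{1/2}$, and Lemma 5.4 applies to this ψ. At level $l$, the Burkholder–Davis–Gundy inequality at each $x$ gives $\|M\|_{4,4}^4\le Cv_{2^l}^2\|\Lambda\|_{2,2}^2$. With (5.2) and (5.5), we obtain
$$N_m\le C+C\sum_{l=1}^m\left(v_{2^l}^{1/2}N_l^{1/3}+2^{-lH}N_l^{1-H}\right).$$
Let $m_0$ be the largest integer with $2^{m_0}\le1/\Delta$. Then $\sum_{l\le m_0}v_{2^l}^{1/2}\le C$. So $N^*=\max_{m\le m_0}N_m$ satisfies
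$$N^*\le C\left(1+(N^*)^{1/3}+(N^*)^{1-H}\right),$$
which implies $N^*\le C$.

For $m>m_0$, the sum $\sum_i\mu(I_i)^4$ can only decrease when the cells are split. Hence (5.6) gives $N_m\le C2^{3(m-m_0)/4}N_{m_0}\le C(D\Delta)^{3/4}$. □

We now choose ψ with $\psi^*=1$ on $\{1/2\le|\xi|\le1\}$, so that $\Pi_m\mu=\Pi_m(M+R)$. The two lemmas and the Burkholder–Davis–Gundy inequality in the Hilbert space $L^2$ give
$$\|M\|_{4,2}^2\le Cv_D,\qquad\|R\|_{4,2}^2\le CD^{-4H}(1+D\Delta)\le CD^{-4H}(1+v_D).$$
Lemma 5.1 with $\Theta(x)=\Pi_m\delta_x$ proves (2.3).

For (2.4), note that $Q_D*u^2$ is bounded by $D$ and has integral at most π. Thus $\mathbb E[(Q_D*u^2)(X_0)^4]\le\pi D^3\|f\|_{L^\infty}$. Hölder's inequality then gives $\|\langle u^2,\Lambda\rangle\|_2\le CD^{3/4}$. By (5.2),
$$\|\langle u,M\rangle\|_4^2\le CD^{-1/4}v_D .$$
Since $\int u\,d\mu=\langle u,M+R\rangle$, Lemma 5.1 with $\Theta=u$ proves (2.4) with $\kappa=\min(1/4,4H)$. □

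### 5.3 Proof of Proposition 2.1 for $H=0$

Here the average over τ in (5.1) replaces the regularity of the volatility. Write $K=K_2$, and let $\Theta(x)$ be either $\Pi_{\le m}\delta_x$ or $u(x)$. For $0\le\tau\le\Delta$, set
$$\pi^\tau=\Delta\sum_{k=1}^{q'}\mathbb P(X_{k\Delta+\tau}\in\cdot\,|\mathscr F_{k\Delta}),\qquad p_\tau=\phi_D*\pi^\tau .$$
The variable $\int\Theta\,d(\mu^\tau-\pi^\tau)$ is a sum of martingale differences. By Burkholder's inequality,
$$\Big\|\int\Theta\,d(\mu^\tau-\pi^\tau)\Big\|_4^2\le C\Delta\|\Theta(X_0)\|_4^2 .$$
The right side is at most $CD\Delta$ in the first case and $CD^{1/2}\Delta$ in the second. In both cases, Plancherel's formula gives $\|\int\Theta\,d\pi^\tau\|^2\le e\|p_\tau\|_{L^2}^2$. By Lemma 5.1, the proposition holds with $\kappa=1/2$ once we prove
$$\Big\|\frac1\Delta\int_0^\Delta\|p_\tau\|_{L^2}^2\,d\tau\Big\|_2\le C. \tag{5.7}$$

**Energy inequality.** For $\zeta\in\{a,b\}$, let
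$$p^\zeta_\tau(x)=\Delta\sum_k\mathbb E\big(\zeta_{k\Delta+\tau}\,\phi_D(x-X_{k\Delta+\tau})\,\big|\,\mathscr F_{k\Delta}\big).$$
By Itô's formula, $\tau\mapsto p_\tau$ is absolutely continuous in $L^2$ and
$$\partial_\tau p=\tfrac12(p^a)''-(p^b)' .$$
We also have $p/K\le p^a\le Kp$, $\|p_\tau\|_{L^1}\le2$ and $\|p_\tau^b\|_{2,1}\le2K$.

Let $\lambda=\Delta^{-1/2}$ and $G(x)=e^{-\lambda|x|}/(2\lambda)$. Then $G''=\lambda^2G-\delta_0$ and $|G'|\le1/2$. The energy $\mathcal E(\tau)=\langle p_\tau,G*p_\tau\rangle\ge0$ satisfies
$$\mathcal E'=\langle\lambda^2G*p-p,\,p^a\rangle+2\langle G'*p,\,p^b\rangle\le K\lambda^2\mathcal E-K^{-1}\|p\|_{L^2}^2+2\|p^b\|_{L^1}.$$
We multiply by $e^{-K\lambda^2\tau}$ and integrate over $[0,\Delta]$:
$$\frac1\Delta\int_0^\Delta\|p_\tau\|_{L^2}^2\,d\tau\le Ke^K\Big(\lambda^2\mathcal E(0)+\frac2\Delta\int_0^\Delta\|p^b_\tau\|_{L^1}d\tau\Big).$$
The last term is bounded in $L^2(\Omega)$.

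**Bound of the initial energy.** Since $G^*\ge0$, $|\phi^*|\le1$ and $e^{-|x|}\le Q(x)$,
$$\lambda^2\mathcal E(0)\le\frac12\iint Q_\lambda(x-y)\,\mu(dx)\mu(dy).$$
The diagonal terms contribute at most $\sqrt\Delta$. Set $Y_t=X_t-X_0$. By stationarity, it remains to bound $\Sigma=\Delta\sum_{l=1}^qQ_\lambda(Y_{l\Delta})$ in $L^2(\Omega)$.

Let $z(t)=t-\Delta\lfloor t/\Delta\rfloor$. Integration by parts on each sampling interval gives
$$\Sigma=\int_0^{q\Delta}\Big(Q_\lambda+\tfrac12z(t)a_tQ_\lambda''\Big)(Y_t)\,dt+\int_0^{q\Delta}z(t)Q_\lambda'(Y_t)\,dY_t .$$
As $|zQ_\lambda'|\le1$, the second integral is bounded in $L^2(\Omega)$. As $|zQ_\lambda''|\le2Q_\lambda$, the first is at most $C\int_0^{q\Delta}a_tQ_\lambda(Y_t)dt$ in absolute value. With $\Gamma(y)=\int_0^y\arctan(\lambda x)dx$, Itô's formula gives
$$\frac12\int_0^{q\Delta}a_tQ_\lambda(Y_t)\,dt=\Gamma(Y_{q\Delta})-\int_0^{q\Delta}\Gamma'(Y_t)\,dY_t .$$
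This is bounded in $L^2(\Omega)$ because $|\Gamma'|\le\pi/2$. This proves (5.7). □

### 5.4 Proofs of Theorems 2.1 and 2.2

By orthogonality and (2.2),
$$\mathbb E\|\hat g_{j,m}-g_j\|_{L^2}^2\le\|g_{j,m}-g_j\|_{L^2}^2+\sum_{l\le m}2^{2jl}\,\mathbb E\|\Pi_l(\hat\mu_n-f)\|_{L^2}^2 .$$
We insert (2.3) and sum the geometric series. When $j=H=0$, we use the bound for $\Pi_{\le m}$ directly. This proves Theorem 2.1.

We turn to Theorem 2.2. By **M3** and (2.2), $\|f\|_{L^\infty}\le C$. For large $T$, we have $B\asymp T/\ln^2T$ and $B\ell\Delta\ge T/8$.

**Exceptional events.** We always have $\|\tilde g_j-g_j\|_{L^2}^2\le CT^{j+1/2}$. By Berbee's lemma, the $2B$ blocks can be replaced by independent copies outside an event of probability at most $2B\beta_0e^{-\theta\ln^2T}$. This changes the risk by at most $C/T$, so we assume that the blocks are independent.

Let $d_m=\Pi_mf$ and $c_m=\langle u_m,d_m\rangle$. We apply Lemma 5.2 conditionally on the first $B$ blocks. The event
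$$\Omega_0=\{|\bar Y_m-c_m|\le s_m\text{ for all $m$ with }2^m\le\sqrt T\}$$
has probability at least $1-CT^{-j-3}\ln T$. Its complement contributes at most $C/T$ to the risk.

**Risk bound on $\Omega_0$.** The coefficient $\hat c_m=(\bar Y_m-s_m)_+$ satisfies
$$0\le(c_m)_+-\hat c_m\le\min\big((c_m)_+,2s_m\big).$$
In particular it vanishes if $c_m\le0$. Therefore
$$\|\hat c_mu_m-d_m\|_{L^2}^2=\big(\|d_m\|_{L^2}^2-(c_m)_+^2\big)+\big((c_m)_+-\hat c_m\big)^2 .$$
The first bracket is the squared distance from $d_m$ to the half-line $\mathbb R_+u_m$, which contains $\hat d_m$. Hence
$$\|\hat c_mu_m-d_m\|_{L^2}^2\le\min\left(\|d_m\|_{L^2}^2,\ \|\hat d_m-d_m\|_{L^2}^2+4s_m^2\right). \tag{5.8}$$
We apply Proposition 2.1 to a block of $\ell$ observations. Inequality (2.3) controls $\hat d_m$, and (2.4) controls $\mathbb E(V_m|u_m)$. With $D=2^m$, this gives
$$\mathbb E\left(\|\hat d_m-d_m\|_{L^2}^2+4s_m^2\right)\le C\left(\frac{v_D}T(1+D^{-\kappa}\ln T)+\frac{D^{-4H}\ln T}T+\frac{D\ln^6T}{T^2}\right).$$

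Now let $D$ be the largest power of 2 not exceeding
$$\min\left(n^{1/(2r+1)},\ T^{1/(2r-1)},\ (T/\ln T)^{1/(2r-4H)}\right).$$
Since $n\ge T$ and $r>3/2$, we have $D^{-\kappa}\ln T\le1$ and $D^2\ln^6T\le T$ for large $T$. We use the second bound in (5.8) when $2^m\le D$ and the first otherwise. The first also holds for the levels that are not estimated. We obtain
$$\mathbb E\|\tilde g_j-g_j\|_{L^2}^2\le C\left(D^{-2\alpha}+\frac{D^{2j+1}}n+\frac{D^{2j-1}}T+\frac{D^{2j-4H}\ln T}T\right)\le C\tilde\varepsilon(\alpha,H).\qquad\square$$

### 5.5 Proofs of Theorems 3.1 and 3.2

We bound the risk from below by each term of (2.5). All the densities below satisfy
$$\|(f-\phi)^{(i)}\|_{L^2}\le C_iD^{i-r}\quad\text{for all integers }i\ge0 \tag{5.9}$$
for some $D\ge1$. This implies **M3** with a fixed $L$: take $i=0$ if $2^m\le D$, and $i>r$ otherwise.

**The term in $H$.** For $0<\vartheta\le1$, set
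$$D=\vartheta^{-1/(r-2H)},\qquad\rho(x,y)=1+\tfrac12D^{-2H}\sin(Dx)\sin y .$$
For $z\in\{0,\vartheta\}$, let $\mathbb P_z$ be the law of the stationary solution of
$$dX_t=-\frac{X_t}{\rho_t}dt+\sqrt{\frac2{\rho_t}}\,dW_t,\qquad dY_t=-\frac{Y_t-z}{\rho_t}dt+\sqrt{\frac2{\rho_t}}\,dW'_t,$$
where $\rho_t=\rho(X_t,Y_t)$ and $W,W'$ are independent. This is a time-changed Ornstein–Uhlenbeck process. It is reversible, with invariant density $\rho(x,y)\phi(x)\phi(y-z)$. The density of $X_t$ is thus
$$f_z(x)=\phi(x)\left(1+\frac{\sin z}{2\sqrt e}\,D^{-2H}\sin(Dx)\right).$$
Since $\vartheta D^{-2H}=D^{-r}$, (5.9) holds and $\|f_\vartheta^{(j)}-f_0^{(j)}\|_{L^2}\ge cD^{-\alpha}$.

Lemma 5.3 with $\rho_1=\rho$ and $\rho_2=1$ gives **M1**. For **M2**, we have $4/3\le a_t\le4$ and $|b_t|\le2|X_t|$. When $H>0$,
$$|\rho(x,y)-\rho(x',y')|\le|x-x'|^{2H}+|y-y'|^{2H}.$$
The increments of $X$ and $Y$ are bounded by $C_p|t-s|^{1/2}$ in $L^p$. So $\|a_t-a_s\|_p\le C_p|t-s|^H$, uniformly in ϑ. Both processes belong to $\mathscr P(\alpha,H)$.

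By Girsanov's theorem, the likelihood ratio for the whole path of $(X,Y)$ on $[0,T]$ is
$$\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\exp\left(\vartheta Y_0-\frac{\vartheta^2}2+\int_0^T\frac{\vartheta\,dW'_t}{\sqrt{2\rho_t}}-\int_0^T\frac{\vartheta^2dt}{4\rho_t}\right).$$
Under $\mathbb P_0$, $Y_0$ is standard Gaussian, and $2\rho\ge1$. The second moment of this ratio is therefore at most $e^{\vartheta^2(1+T)}\le e^{2\vartheta^2T}$.

Let $R_z$ be the risk of $\hat g$ under $\mathbb P_z$. As in Brown and Low [3], the triangle and Cauchy–Schwarz inequalities give
$$c\,\vartheta^{\alpha/(r-2H)}\le\mathbb E_\vartheta\|\hat g-f_\vartheta^{(j)}\|_{L^2}+\mathbb E_\vartheta\|\hat g-f_0^{(j)}\|_{L^2}\le R_\vartheta^{1/2}+e^{\vartheta^2T}R_0^{1/2}. \tag{5.10}$$
The choice $\vartheta^2=1/T$ gives the third term of (2.5).

**A family of densities for the other terms.** Let $\zeta\ne0$ be smooth, with compact support in $(0,1)$ and zero integral. For an integer $D\ge1$ and $\omega\in\{0,1\}^D$, set
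$$f_\omega(x)=\phi(x)+c_0D^{-r}\sum_{i=0}^{D-1}\omega_i\,\zeta(Dx-i),$$
where $c_0$ is a small constant. These densities satisfy (5.9) and $1/2\le f_\omega/\phi\le3/2$. Changing $\omega_i$ changes $f_\omega^{(j)}$ only on $I_i=[i/D,(i+1)/D)$, by a function of squared norm $cD^{-2\alpha-1}$.

By Assouad's lemma [18, Theorem 2.12], the maximal risk is at least $cD^{-2\alpha}$ whenever the Kullback–Leibler divergence between the laws of the observations under neighbouring ω is bounded by a constant. We use two families of processes with these densities.

**The term $T^{-2\alpha/(2r-1)}$.** This is the classical perturbation of the drift (compare [7]). Let
$$dX_t=(\ln f_\omega)'(X_t)\,dt+\sqrt2\,dW_t .$$
As $r\ge1$, we have $|b_t|\le|X_t|+C$, so **M2** holds. Lemma 5.3 with $\rho_1=\rho_2=f_\omega/\phi$ gives **M1**. Neighbouring drifts differ by $O(D^{1-r})$ on one cell. By Girsanov's theorem, the divergence is at most $C(D^{-2r-1}+TD^{1-2r})$. We take $D=\lceil T^{1/(2r-1)}\rceil$.

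**The term $n^{-2\alpha/(2r+1)}$.** Following Amorino and Gloter [2], we perturb the diffusion coefficient. We do so by a change of variable, which keeps the likelihood explicit. Let $U$ be the stationary solution of $dU_t=-U_tdt+\sqrt2\,dW_t$. With $F_\omega$ the distribution function of $f_\omega$ and $F_0$ that of φ, set
$$\Psi_\omega=F_0^{-1}\circ F_\omega,\qquad X_t=\Psi_\omega^{-1}(U_t).$$
Then $X$ has density $f_\omega$ and the same mixing coefficients as $U$.

The map $\Psi_\omega$ preserves each cell $I_i$, and its restriction to $I_i$ depends only on $\omega_i$. It is the identity outside the cells with $\omega_i=1$. Moreover,
$$\|(\Psi_\omega-\mathrm{id})^{(l)}\|_{L^\infty}\le Cc_0D^{l-r-1},\qquad l=0,1,2.$$
By Itô's formula, $|b_t|\le C(1+|U_t|)$, and $\sigma_t$ is a Lipschitz function of $U_t$ bounded above and away from zero, uniformly in ω and $D$. So **M2** holds.

Let $\omega,\omega'$ differ only by $\omega_i=0$, $\omega'_i=1$. We apply the bijection $\Psi_\omega$ to each observation. The two laws become those of $\mathbf U=(U_{k\Delta})_{0\le k\le n}$ and of its coordinatewise image under $(\mathrm{id}+\eta)^{-1}$, where $\eta=(\Psi_{\omega'}-\mathrm{id})\mathbb 1_{I_i}$.

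Let $\mathbf A$ be the inverse covariance matrix of $\mathbf U$, and let $\boldsymbol\eta=(\eta(U_{k\Delta}))_k$. The divergence equals
$$\mathbb E\Big[\tfrac12\boldsymbol\eta^\top\mathbf A\boldsymbol\eta+\boldsymbol\eta^\top\mathbf A\mathbf U-\sum_k\ln\big(1+\eta'(U_{k\Delta})\big)\Big].$$
Gaussian integration by parts gives $\mathbb E[\boldsymbol\eta^\top\mathbf A\mathbf U]=\sum_k\mathbb E\,\eta'(U_{k\Delta})$. Since $|\eta'|\le1/2$, the last two terms contribute at most $(n+1)\mathbb E\,\eta'(U_0)^2$. For the first term,
$$\boldsymbol\eta^\top\mathbf A\boldsymbol\eta=\eta(U_0)^2+\sum_{k=1}^n\frac{\big(\eta(U_{k\Delta})-e^{-\Delta}\eta(U_{(k-1)\Delta})\big)^2}{1-e^{-2\Delta}} .$$
The spectral theorem gives $\mathbb E(\eta(U_\Delta)-\eta(U_0))^2\le2\Delta\,\mathbb E\,\eta'(U_0)^2$. Also $1-e^{-\Delta}\le\Delta$ and $1-e^{-2\Delta}\ge\Delta/2$. The divergence is therefore at most
$$Cn\,\mathbb E\big(\eta^2+\eta'^2\big)(U_0)\le CnD^{-2r-1}.$$
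We take $D=\lceil n^{1/(2r+1)}\rceil$. This completes the proof of Theorem 3.1. □

**Proof of Theorem 3.2.** The three exponents in (2.5) increase strictly in absolute value with α, and $n\ge T$. So there is $\delta\in(0,1)$ such that, for large $T$,
$$(\ln T)^{C'}\varepsilon(\alpha',H)\le T^{-3\delta}\,\tilde\varepsilon(\alpha,H).$$
If the third term of $\tilde\varepsilon(\alpha,H)$ is less than half of the total, Theorem 3.1 gives the result.

Otherwise, apply (5.10) with $\vartheta^2=\delta\ln(T)/T$. Its left side is at least $c\,\tilde\varepsilon(\alpha,H)^{1/2}$. Under $\mathbb P_0$, the density of $X$ is exactly φ, so this process also belongs to $\mathscr P(\alpha',H)$. The hypothesis then gives
$$e^{\vartheta^2T}R_0^{1/2}\le T^{-\delta/2}\,\tilde\varepsilon(\alpha,H)^{1/2}.$$
Hence $R_\vartheta\ge c\,\tilde\varepsilon(\alpha,H)$ for large $T$. □

The standard results of stochastic calculus used in this section can be found in [14].
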